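# Tight energy bounds for network-constrained averaging with Gaussian links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each node of a known connected graph holds a number in $[0,1]$, and the nodes must estimate the average by communicating over independent Gaussian links of noise variance $\sigma^2$. Noorshams and Wainwright showed that on cycles, grids and random geometric graphs, the number of rounds can match the diameter up to logarithmic factors. We determine how far the total transmit energy can be reduced. For every connected graph on $n\ge2$ nodes and every $\delta\le10^{-4}$, the least energy that gives mean-squared error $\delta$ at every node is, up to universal constants,
$$\sigma^2\Big(n\log\frac1\delta+\sum_{j\ge0}\gamma(2^j)\Big).$$
Here $\gamma(s)$ is the least number of edges in a connected subgraph that comes within distance $s$ of all nodes. The lower bound covers nonlinear, interactive and randomized algorithms with any number of rounds. A spanning-tree algorithm attains it in $O(D\log(1/\delta))$ rounds, where $D$ is the diameter. At fixed accuracy, one algorithm is therefore order-optimal in both time and energy.

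## I. Introduction

Averaging is a basic operation in sensor networks and in distributed estimation. Its cost is usually measured by the number of communication rounds, or by the total communication, which determines the drain on the nodes' batteries. With perfect links, one pass up and down a breadth-first tree is order-optimal in both senses. On random geometric graphs, the path averaging of Bénézit et al. [3] achieves a linear number of messages at fixed accuracy without building a tree.

Noorshams and Wainwright [13] extended path averaging to links with additive white Gaussian noise (AWGN). On the cycle, the grid and the random geometric graph, their algorithm has the best possible number of rounds up to logarithmic factors. It controls noise by sending $m$ copies of a value along each route of length $m$, so it makes order $n^2$ transmissions per outer iteration on the cycle, and order $n^{3/2}$ on the grid. In this paper we ask how much of this cost is forced by the noise, how the answer depends on the graph, and whether saving energy requires giving up the diameter scaling.

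The number of noisy transmissions has been studied mainly in binary broadcast models. Tight bounds are known for collecting all bits in a complete network [6], [7], and for parity in random planar networks [4]. Grids are treated in [9]. For arbitrary graphs, the closest work known to us is that of Yang, Kar and Grover [17]. They consider gathering all data at a sink under a fixed schedule, and obtain bounds within a factor $\log n$ of each other. Nokleby et al. [12] study the energy of consensus for randomly placed nodes, assuming codes long enough that decoding errors can be neglected. Interactive coding [15] removes noise at a constant cost in rounds on bounded-degree graphs, but keeps every link busy throughout. Finally, relaying a bit along a line of binary symmetric channels on a fixed schedule takes order $n\log n$ transmissions. This familiar fact follows from information-percolation bounds [5], [14].

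Our main contribution is a formula for the optimal energy on every connected graph, up to a universal constant factor. It applies to inputs in $[0,1]$, with a small mean-squared error required at each node. The topology enters through one number, the sum over dyadic scales of the sizes of the smallest connected dominating subgraphs. In particular, redundant routes and feedback save at most a constant factor over a well-chosen spanning tree.

The difficulty is in the lower bound. A single edge can serve many scales, and we must show that the costs of these scales add, even when the algorithm decides adaptively where to spend its energy. We do so by running the algorithm twice and exchanging the observations of selected nodes between the runs. The resulting likelihood ratios form an Ising model whose expected couplings are bounded by the energy. We then eliminate the nodes scale by scale, and show that each scale uses up its own share of the couplings.

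Section II sets up the problem, and Section III states the results and describes the algorithm. Section IV proves the main theorem, and Section V derives its consequences for particular graphs. Section VI lists open questions.

**Notation:** Logarithms are natural unless a base is shown. The constants in $O$, $\Omega$ and $\Theta$ are universal unless stated otherwise. We write $d(u,v)$ for graph distance, $\partial B$ for the set of edges with exactly one end in $B$, and $\|X\|_2=(\mathbb E X^2)^{1/2}$.

## II. Background and problem set-up

### A. Network-constrained averaging

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes and diameter $D$. Node $v$ holds $\theta_v\in[0,1]$, and the target is $\bar\theta=\frac1n\sum_v\theta_v$. The graph is known when the algorithm is designed.

An algorithm runs for an arbitrary finite number of synchronous rounds. In round $t$, for each ordered pair $(u,v)$ of neighbors, $u$ sends a real number $X_{uv}(t)$ and $v$ receives
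$$Y_{uv}(t)=X_{uv}(t)+Z_{uv}(t).$$
The noises are independent $N(0,\sigma^2)$ variables, and silence means sending zero. The message $X_{uv}(t)$ may be any measurable function of $\theta_u$, a shared random seed, a private seed of $u$, and the values that $u$ received in earlier rounds. The seeds are independent of each other and of the noise. At the end, each node $v$ computes an estimate $\hat\theta_v$ from the data available to it.

The *energy* of the algorithm is
$$\mathcal E:=\sup_\theta\ \mathbb E\sum_{(u,v),\,t}X_{uv}(t)^2 .$$
We use two measures of error:
$$\mathrm{MSE}_{\max}:=\sup_\theta\max_v\mathbb E(\hat\theta_v-\bar\theta)^2,\qquad \mathrm{MSE}_{\rm avg}:=\sup_\theta\frac1n\sum_v\mathbb E(\hat\theta_v-\bar\theta)^2 .$$
The second is the node-averaged criterion of [13]. Let $\mathcal E_G(\delta)$ be the infimum of $\mathcal E$ over algorithms with $\mathrm{MSE}_{\max}\le\delta$.

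### B. Graph topologies and parameters

For an integer $s\ge1$, let $\gamma(s)$ be the least number of edges in a connected subgraph $H$ such that every node of $G$ is within distance $s$ of $H$. A single node is allowed as $H$. Define
$$\Gamma:=\sum_{j\ge0}\gamma(2^j).$$
The function $\gamma$ is non-increasing, is less than $n$, and vanishes for $s\ge D$. Considering two nodes at distance $D$ gives
$$\gamma(s)\ge D-2s,\qquad\text{and hence}\qquad \Gamma\ge \tfrac D2(\log_2D-2).\tag{1}$$

We will also use the following *covering fact*. A connected graph $H$ with $g$ edges contains a set of at most $1+2g/s$ nodes that is within distance $s$, measured in $H$, of all its nodes. To see this, take a walk that traverses each edge twice and keep every $s$-th node.

Let $\psi(t)$ and $\Psi(t)$ be the smallest and largest number of nodes in a ball of radius $t$. The first is the spreading function that [13] uses to bound the number of rounds.

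Besides the cycle and the $m\times m$ grid, the paper [13] treats *regular random geometric graphs* (RGGs). We need only one of their properties: the unit square is divided into $m\times m$ nonempty squares, with $m=\Theta(\sqrt{n/\log n})$ and $m\ge2$, and nodes in squares that share a side are neighbors.

## III. Algorithm and its optimality

### A. Theoretical guarantees

**Theorem 1.** *There are universal constants $c_0,c_1>0$ such that the following holds in the model of Section II, for every connected graph with $n\ge2$, every $\sigma>0$ and every $\delta\in(0,10^{-4}]$. Put $\Phi:=n\log(1/\delta)+\Gamma$.*

*(a) Every algorithm with $\mathrm{MSE}_{\max}\le\delta$ has energy at least $c_0\sigma^2\Phi$.*

*(b) Some algorithm with $\mathrm{MSE}_{\max}\le\delta$ has energy at most $c_1\sigma^2\Phi$ and uses at most $c_1D\log(1/\delta)$ rounds.*

*(c) Some algorithm with $\mathrm{MSE}_{\max}\le\delta$ sends only the values $0$ and $\pm\sigma$, makes at most $c_1\Phi$ nonzero transmissions, and uses at most $c_1D\log(D/\delta)$ rounds.*

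**Remarks.** First, parts (a) and (c) show that $\Theta(\Phi)$ is also the optimal number of transmissions when amplitudes are limited to $\sigma$.

Second, every algorithm with $\mathrm{MSE}_{\max}\le\delta$ needs at least $D/2$ rounds. Indeed, if $T<D/2$, then some ball of radius $T$ contains at most $n/2$ nodes. In $T$ rounds its center cannot tell whether the inputs outside the ball are all zero or all one. For fixed $\delta$, part (b) is thus order-optimal in both resources.

Third, our algorithm quantizes its messages and then stops. Unlike the linear algorithm of [13], it uses the range of the inputs and does not aim at almost sure consensus in the limit.

### B. Consequences for particular graphs

When balls of equal radius have comparable sizes, the spreading function determines the energy.

**Corollary 2.** *Let $\delta\in(0,10^{-4}]$.*

*(a) For every connected graph with $n\ge2$,*
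$$\Omega\Big(\log\frac1\delta+\sum_{t=1}^D\frac1{\Psi(t)}\Big)\ \le\ \frac{\mathcal E_G(\delta)}{\sigma^2n}\ \le\ O\Big(\log\frac1\delta+\sum_{t=1}^D\frac1{\psi(t)}\Big).$$

*(b) The optimal energy is $\Theta(\sigma^2n\log(n/\delta))$ on the cycle, and $\Theta(\sigma^2n\log(1/\delta))$ on the grid and on regular RGGs. This holds under either $\mathrm{MSE}_{\max}$ or $\mathrm{MSE}_{\rm avg}$.*

*(c) On the $w\times(n/w)$ torus with $3\le w\le\sqrt n$, we have $\mathcal E_G(\delta)=\Theta\big(\sigma^2n\,[\log(1/\delta)+(\log n)/w]\big)$.*

At fixed accuracy, a ring-shaped network can therefore average with constant energy per node exactly when its width is $\Omega(\log n)$.

For comparison, each route of $m$ nodes in [13] forwards order $m^2$ messages that already contain channel noise. Each such message has expected energy at least $\sigma^2$. The table gives energies in units of $\sigma^2$.

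| Graph | One outer iteration of [13] | Optimal energy | Rounds in Theorem 1(b) |
|---|---|---|---|
| Cycle | $\Omega(n^2)$ | $\Theta(n\log\frac n\delta)$ | $O(n\log\frac1\delta)$ |
| Grid | $\Omega(n^{3/2})$ | $\Theta(n\log\frac1\delta)$ | $O(\sqrt n\log\frac1\delta)$ |
| Regular RGG | $\Omega((n/\log n)^{3/2})$ | $\Theta(n\log\frac1\delta)$ | $O(\sqrt{n/\log n}\,\log\frac1\delta)$ |

On general graphs, Theorem 1(a) does need accuracy at every node. Fix $\delta$, and attach a path of $\lfloor\delta n/4\rfloor$ nodes to a clique. Under $\mathrm{MSE}_{\rm avg}$ the path can be ignored, so linear energy suffices, whereas $\Gamma$ grows like $n\log n$ by (1).

### C. Description of algorithm

The algorithm uses a spanning tree with root $r$, fixed in advance according to Lemma 6 below. Let $n_v$ be the number of nodes in the subtree of $v$. Let $h_v$ be the number of nodes on a longest downward path from $v$, so that leaves have $h_v=1$.

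*1) Coding on a link.* Put $R=\lceil25/\delta\rceil$ and $L=\lceil8\log(R+1)\rceil$. Messages take values in $\mathcal Q=\{0,1/R,\dots,1\}$. By Hoeffding's inequality, a Hamming ball of radius $L/4$ occupies at most a fraction $e^{-L/8}\le1/(R+1)$ of $\{\pm1\}^L$. A greedy choice therefore gives one codeword per value, with pairwise distances at least $L/4$.

On the link between $v$ and its parent, the codewords are scaled to have energy
$$\mathcal E_v:=8\sigma^2\log(R^2h_v^4),$$
and the receiver decodes to the nearest codeword. Squared distances between codewords are at least $\mathcal E_v$. Whatever value is sent, the error probability is therefore at most
$$R\,e^{-\mathcal E_v/(8\sigma^2)}=\frac1{Rh_v^4}.\tag{2}$$

*2) Upward phase.* Nodes act in order of decreasing depth. Having decoded a value $\tilde q_u$ from each child $u$, node $v$ forms
$$\alpha_v=\frac1{n_v}\Big(\theta_v+\sum_{u\text{ child of }v}n_u\tilde q_u\Big).$$
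It rounds $\alpha_v$ at random to one of the two adjacent points of $\mathcal Q$, preserving the mean, as in the probabilistic quantization of [1]. Call the result $q_v$. Unless $v$ is the root, it sends $q_v$ to its parent.

*3) Downward phase.* The root outputs $q_r$ and sends it to its children. Every other node outputs the value that it decodes from its parent, and passes that value on.

## IV. Proof of Theorem 1

The lower bound has two terms. The term $n\log(1/\delta)$ comes from exchanging the observations of one node between two runs. The term $\Gamma$ comes from exchanging observations on nested regions, together with a combinatorial bound on the number of these regions. For the upper bound, the main task is to find a tree in which most nodes have small height.

### A. Setting up the proof

Fix an algorithm with finite energy $\mathcal E$, and a set $S\subseteq V$ with $|S|\ge n/2$. Run the algorithm twice. In run 0 all inputs are zero, and in run 1 the input is the indicator of $S$. The runs have the same shared seed, and independent private seeds and noises. Superscripts indicate the run.

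The *view* of a node consists of its private seed and everything it receives. Let $\omega$ consist of the shared seed and both views of every node. Let $\mu$ be the product of the laws of the seeds and Lebesgue measure on the received values. With $\varphi$ the $N(0,\sigma^2)$ density, $\omega$ has the following positive density with respect to $\mu$:
$$p(\omega)=\prod_{(u,v),\,t}\varphi\big(Y^0_{uv}(t)-X^0_{uv}(t)\big)\,\varphi\big(Y^1_{uv}(t)-X^1_{uv}(t)\big).$$

For $B\subseteq V\setminus S$, let $\omega^B$ be obtained by exchanging the two views of every node in $B$. This map preserves $\mu$. It is related to cut-and-paste arguments in communication complexity [2] and to cluster swapping [16].

A node in $B$ has the same input in both runs, so exchanging its views also exchanges its messages and its outputs. The factor of $p$ belonging to $(u,v)$ therefore changes only if exactly one of $u,v$ lies in $B$. In that case it becomes $\varphi(Y^0-X^1)\varphi(Y^1-X^0)$. Expanding the squares gives
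$$p(\omega^B)=p(\omega)\exp\Big(-\sum_{e\in\partial B}J_e\Big),\qquad J_e:=\frac1{\sigma^2}\sum(X^0-X^1)(Y^0-Y^1),\tag{3}$$
where the sum defining $J_e$ is over both directions of $e$ and all rounds.

The noise in a round is independent of the messages sent in that round. Hence $J_e$ is integrable, with mean $\sigma^{-2}\sum\mathbb E(X^0-X^1)^2$, and
$$\mathbb EJ_e\ge0,\qquad \sum_e\mathbb EJ_e\le\frac{4\mathcal E}{\sigma^2}.\tag{4}$$

Put $\epsilon_v:=\mathbb P[\hat\theta^0_v\ge\hat\theta^1_v]$. The two true averages differ by at least $1/2$, so on this event the two estimation errors differ by at least $1/2$. Markov's inequality gives
$$\epsilon_v\le8\,\mathbb E(\hat\theta_v^0-\bar\theta^0)^2+8\,\mathbb E(\hat\theta_v^1-\bar\theta^1)^2.\tag{5}$$
Call $v$ *informed* if $\epsilon_v\le1/4$.

It remains to define the regions. A *level function* is a map $\ell:V\to\mathbb Z$ whose values at neighboring nodes differ by at most one. Let $k\ge0$, and let $a$ be an odd multiple of $2^k$, of either sign. A *$k$-cell with center $a$* is a connected component of the subgraph induced by
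$$\{v:\ |\ell(v)-a|<2^k\}.$$
Its *core* is the set of its nodes at level $a$, which may be empty. For fixed $k$, the $k$-cells are pairwise disjoint.

### B. Main steps

Three lemmas give the lower bound.

**Lemma 3.** *If $\mathrm{MSE}_{\rm avg}\le\delta\le10^{-4}$, then $\mathcal E\ge\frac1{192}\sigma^2n\log(1/\delta)$.*

**Lemma 4.** *Let $\ell$ be a level function with $\ell\le0$ on $S$. Let $N_k^+$ be the number of $k$-cells with positive center whose core contains an informed node. Then*
$$\sum_{k\ge0}2^kN_k^+\le\frac{16\,\mathcal E}{\sigma^2}.$$

**Lemma 5.** *Let $\ell(v)=d(r,v)-m_0$ for a node $r$ and an integer $m_0$. Let $N_k$ be the number of $k$-cells with nonempty core. Then*
$$\Gamma\le60n+6\sum_{k\ge0}2^kN_k .$$

To deduce part (a), fix $r$ and let the integer $m_0$ be a median of the distances from $r$. Then both $\{\ell\le0\}$ and $\{\ell\ge0\}$ contain at least $n/2$ nodes. By (5), every node is informed for either choice of $S$. Apply Lemma 4 to $\ell$ with $S=\{\ell\le0\}$, and to $-\ell$ with $S=\{\ell\ge0\}$. This gives $\sum_k2^kN_k\le32\mathcal E/\sigma^2$. Since $\log(1/\delta)\ge9$, Lemmas 5 and 3 yield
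$$\Phi\le8n\log\frac1\delta+6\sum_k2^kN_k\le\frac{1728\,\mathcal E}{\sigma^2}.$$

Two further lemmas give the upper bounds.

**Lemma 6.** *The graph has a rooted spanning tree with $\max_vh_v\le8D$ and $\sum_v\log h_v=O(n+\Gamma)$.*

**Lemma 7.** *On any rooted spanning tree, if the links satisfy the error bound (2), then the algorithm of Section III-C has $\mathrm{MSE}_{\max}\le\delta$.*

With the tree of Lemma 6, the energy is $2\sum_{v\ne r}\mathcal E_v=O(\sigma^2\Phi)$. Links at the same depth operate in parallel, so the number of rounds is at most $16DL$. This proves part (b).

For part (c), send each code symbol at amplitude $\sigma$, repeated $\lceil\mathcal E_v/(L\sigma^2)\rceil$ times. Squared distances between codewords remain at least $\mathcal E_v$, so (2) still holds. A message now takes at most $\mathcal E_v/\sigma^2+L$ transmissions. These numbers sum to $O(\Phi)$, and each is $O(\log(D/\delta))$. This proves part (c).

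### C. Proof of Lemma 3

Take $|S|=\lceil n/2\rceil$, so that at least $n/3$ nodes lie outside $S$. By (5), $\sum_v\epsilon_v\le16n\delta$. Hence at least $n/6$ nodes outside $S$ have $\epsilon_v\le\epsilon:=96\delta$.

Fix such a node $v$. By (3), $\sum_{e\ni v}\mathbb EJ_e$ is the Kullback–Leibler divergence of the law of $\omega$ from the law of $\omega^{\{v\}}$. The event $\{\hat\theta_v^0<\hat\theta_v^1\}$ has probability at least $1-\epsilon$ under the first law, and at most $\epsilon$ under the second. By the data-processing inequality,
$$\sum_{e\ni v}\mathbb EJ_e\ge(1-2\epsilon)\log\frac{1-\epsilon}{\epsilon}\ge\frac12\log\frac1{100\delta}\ge\frac14\log\frac1\delta .$$
Summing over these nodes counts each edge at most twice. Thus (4) gives $\frac n{24}\log(1/\delta)\le8\mathcal E/\sigma^2$. ∎

### D. Proof of Lemma 4

All cells in this proof have positive centers, so they are disjoint from $S$.

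*Step 1: nesting.* Let $C$ be a $k$-cell with center $a$. Its outside neighbors lie at level $a+2^k$ or $a-2^k$. Call these two sets of neighbors its *ceiling* and its *floor*.

For $k\ge1$, deleting the core splits $C$ into $(k-1)$-cells, its *children*. An *upper* child has center $a+2^{k-1}$, and a *lower* child has center $a-2^{k-1}$. Every $(k-1)$-cell is a child of exactly one $k$-cell.

The ceiling of an upper child lies in the ceiling of $C$, and its floor lies in the core of $C$. The symmetric statement holds for lower children. Every edge touching $C$ either has both ends in the core or touches exactly one child.

*Step 2: effective couplings.* We apply the series and parallel rules for Ising couplings, familiar from decimation [8]. For a $0$-cell $C$, let $K^+(C)$ and $K^-(C)$ be the sums of $J_e$ over the edges from $C$ to its ceiling and to its floor. For a $k$-cell with $k\ge1$, let them be the sums of $K(C')$ over its upper and its lower children $C'$. In both cases, define
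$$K(C):=\log\frac{1+e^{-K^+(C)-K^-(C)}}{e^{-K^+(C)}+e^{-K^-(C)}}.\tag{6}$$
Equivalently, $\tanh(K/2)=\tanh(K^+/2)\tanh(K^-/2)$. Hence $|K|\le|K^+|$, and all these variables are integrable by induction.

A *labeling* of $C$ assigns a bit to $C$ and to each of its descendant cells. Every node of $C$ lies in the core of exactly one of these cells, and inherits that cell's bit. Give the ceiling a bit $x$ and the floor a bit $z$. The *weight* of a labeling is $\exp(-\sum J_e)$, where the sum is over the edges touching $C$ whose ends have different bits.

Let $W_C(x,y,z)$ be the total weight of the labelings that give the cell $C$ the bit $y$. We claim that
$$W_C(x,y,z)=A_C\exp\big(-K^+(C)\,\mathbb I\{x\ne y\}-K^-(C)\,\mathbb I\{y\ne z\}\big),\tag{7}$$
where $A_C>0$ does not depend on $x,y,z$.

For $k=0$ this holds with $A_C=1$. Whenever (7) holds for a cell, summing over $y$ and using (6) shows that its total weight is proportional to $\exp(-K\,\mathbb I\{x\ne z\})$. For $k\ge1$, Step 1 shows that $W_C(x,y,z)$ is the product of the children's total weights. The boundary bits are $(x,y)$ for upper children and $(y,z)$ for lower children. This proves (7) by induction.

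If the ceiling is empty, the weights do not depend on $x$. Then (7) forces $K^+(C)=0$, and so $K(C)=0$.

Now put $\Delta(C):=\log(1+e^{-K^+(C)-K^-(C)})$. The arithmetic–geometric mean inequality, applied to the denominator of (6), gives
$$K(C)\le\frac{K^+(C)+K^-(C)}2-\big(\log2-\Delta(C)\big).\tag{8}$$

*Step 3: the cost of an informed node.* We show that
$$\mathbb E\Delta(C)\le\begin{cases}\log2-\frac18&\text{if the core of $C$ contains an informed node},\\ \log2&\text{in all cases.}\end{cases}\tag{9}$$

For a labeling $\lambda$, let $\omega^\lambda$ be obtained by exchanging the views at the nodes of $C$ with bit one. Composing two such maps corresponds to adding the labelings modulo two. Define
$$p_y(\omega):=\sum_{\lambda:\ \lambda(C)=y}p(\omega^\lambda),\qquad y\in\{0,1\}.$$
By (3), $p_y=p\cdot W_C(0,y,0)$. Thus (7) gives $e^{\Delta(C)}=(p_0+p_1)/p_0$.

If the core contains an informed node $v$, let $f(\omega)=3/4$ when $\hat\theta_v^0<\hat\theta_v^1$, and $f(\omega)=1/4$ otherwise. If it contains none, let $f\equiv1/2$. Set $F=fe^{\Delta(C)}$.

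Consider replacing $\omega$ by $\omega^\lambda$. If $\lambda(C)=0$, then $p_0$, $p_1$ and $f$ are unchanged. If $\lambda(C)=1$, then $p_0$ and $p_1$ are exchanged, and $f$ takes a value $f'$ that is the same for all such $\lambda$. Moreover $f+f'\le1$, since the two outputs of $v$ are exchanged when $f$ is not constant. Therefore
$$\sum_\lambda p(\omega^\lambda)F(\omega^\lambda)=p_0f\,\frac{p_0+p_1}{p_0}+p_1f'\,\frac{p_0+p_1}{p_1}\le p_0+p_1=\sum_\lambda p(\omega^\lambda).$$

Each exchange preserves $\mu$, so integration gives $\mathbb EF\le1$. Jensen's inequality then gives $\mathbb E\Delta(C)\le\mathbb E\log(1/f)$. For $f\equiv1/2$ the right side is $\log2$. For an informed node it is at most
$$\tfrac34\log\tfrac43+\tfrac14\log4<0.563<\log2-\tfrac18 .$$
This proves (9).

*Step 4: summing over scales.* Define
$$M_k:=2^{k+1}\sum_{k\text{-cells }C}\mathbb EK(C),\qquad M_{-1}:=\sum_{0\text{-cells }C}\mathbb E\big[K^+(C)+K^-(C)\big].$$
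An edge between consecutive levels has exactly one end at an odd level, so it appears at most once in $M_{-1}$. By (4), $M_{-1}\le4\mathcal E/\sigma^2$.

Every cell has exactly one parent, so for all $k\ge0$,
$$M_{k-1}=2^k\sum_{k\text{-cells }C}\mathbb E\big[K^+(C)+K^-(C)\big].$$
Take expectations in (8), multiply by $2^{k+1}$, and sum over the $k$-cells. With (9), this gives
$$M_k\le M_{k-1}-\tfrac14\,2^kN_k^+ .$$
For large $k$ all ceilings are empty, so $M_k=0$. Summing over $k$ gives $\frac14\sum_k2^kN_k^+\le4\mathcal E/\sigma^2$. ∎

### E. Proof of Lemma 5

Breadth-first layers were used to construct connected distance-dominating sets in [11]. Here we need a count at each scale. Fix $k$, and put $b=2^k$ and $s=b^3$. We show that
$$\gamma(s)\le2bN_k+\frac{10n}b.\tag{10}$$
The lemma follows, because monotonicity gives $\Gamma\le3\sum_k\gamma(8^k)$.

We may assume $\gamma(s)>0$. Then every node has another node at distance greater than $s$, so every ball of radius $\lfloor s/2\rfloor$ has more than $s/2$ nodes. Let $z_1,\dots,z_\nu$ be a maximal set with pairwise distances greater than $s$. The balls of radius $\lfloor s/2\rfloor$ around these nodes are disjoint, so $\nu\le2n/s$. Every node is within distance $s$ of some $z_i$.

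Start from $H_0=\{r\}$. For $i=1,\dots,\nu$, follow a shortest path from $z_i$ to $r$ until it first reaches a node within distance $b^2$ of $H_{i-1}$. The nodes strictly before that node form the *strand* $P_i$, which may be empty. Obtain $H_i$ by adding the traversed path, together with a shortest path from its end to $H_{i-1}$. The graph $H_\nu$ is connected and contains every $z_i$, so
$$\gamma(s)\le\sum_i|P_i|+\nu b^2.$$
By construction, nodes on different strands are at distance greater than $b^2$.

*Mark* each strand node whose level is an odd multiple of $b$. The levels along a strand are consecutive integers. If there are $\mathcal M$ marks in total, it follows that $\sum_i|P_i|\le2b(\mathcal M+\nu)$.

Each mark lies in the core of a $k$-cell, so at most $N_k$ marks are alone in their cells. Two marks in the same cell have the same level. They therefore belong to different strands, and are at distance greater than $b^2$.

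For each mark that is not alone, take a simple path inside its cell to another mark, and keep the first $\lfloor b^2/2\rfloor+1$ nodes. These sets are disjoint for marks in the same cell, by the distance bound. They are also disjoint for marks in different cells. Hence $\mathcal M\le N_k+2n/b^2$, and
$$\gamma(s)\le2bN_k+\frac{4n}b+\frac{2n}{b^3}(2b+b^2)\le2bN_k+\frac{10n}b .$$
This is (10). ∎

### F. Proof of Lemma 6

If $D=1$, use a star. Otherwise put $a_0=\lceil\log_2D\rceil$, $a_{i+1}=\lfloor a_i/2\rfloor$ and $s_i=2^{a_i}$. Let $I$ be the index with $a_I=1$. We construct sets
$$\{r\}=U_0\subseteq U_1\subseteq\dots\subseteq U_{I+1}=V$$
such that every node is within distance $s_i$ of $U_i$. Any root $r$ will do. Depth is controlled by adding shortcuts, as in shallow-light trees [10].

For $i<I$, take a subgraph $H$ attaining $\gamma(s_{i+1})$. By the covering fact, it contains at most $1+2\gamma(s_{i+1})/s_i$ nodes that cover it at radius $s_i$. Join each of them to $U_i$ by a path with at most $s_i$ edges. Let $U_{i+1}$ consist of $U_i$ and the nodes of $H$ and of these paths. Then
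$$|U_{i+1}\setminus U_i|\le3\gamma(s_{i+1})+s_i+1 .$$

Every node of $U_{i+1}$ can reach $U_i$ within $2s_i$ steps inside $U_{i+1}$. This also holds for $i=I$, where $U_{I+1}=V$. Attach the nodes of $U_{i+1}\setminus U_i$, which we call stage $i$, by a breadth-first search from $U_i$ inside $U_{i+1}$. The result is a spanning tree.

A downward path visits the stages in non-decreasing order and has at most $2s_j$ nodes in stage $j$. The $s_j$ are distinct powers of two. Hence $h_v<4s_i$ for $v$ in stage $i$, and $h_r\le4s_0\le8D$. It follows that
$$\sum_v\log_2h_v\le(a_0+2)+3n+\sum_{i<I}\big(3\gamma(s_{i+1})+s_i+1\big)(a_i+2).$$

The terms without $\gamma$ sum to $O(n+D\log D)$, which is $O(n+\Gamma)$ by (1). For $i<I$ we have $a_{i+1}\ge1$, so $a_i+2\le5a_{i+1}\le10(a_{i+1}-a_{i+2})$. By monotonicity,
$$\gamma(s_{i+1})(a_i+2)\le10\sum_{a_{i+2}<j\le a_{i+1}}\gamma(2^j).$$
These ranges of $j$ are disjoint, so the remaining terms sum to at most $30\Gamma$. ∎

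### G. Proof of Lemma 7

Unrolling the upward recursion gives
$$n(q_r-\bar\theta)=\underbrace{\sum_vn_v(q_v-\alpha_v)}_{\xi_1}+\underbrace{\sum_{v\ne r}n_v(\tilde q_v-q_v)}_{\xi_2}.$$

Order the nodes so that children precede their parents. The rounding errors are then martingale differences. The conditional variance of $q_v-\alpha_v$ is at most $1/R$ times the distance from $\alpha_v$ to $\mathcal Q$.

Let $n_v^*$ be the largest subtree size among the children of $v$, with $n_v^*=0$ for a leaf. The value decoded from that child belongs to $\mathcal Q$ and has weight $n_v^*/n_v$ in $\alpha_v$. So the distance from $\alpha_v$ to $\mathcal Q$ is at most $1-n_v^*/n_v$, a bound that also holds for leaves. Therefore
$$\mathbb E\xi_1^2\le\frac1R\sum_v(n_v^2-n_vn_v^*)\le\frac1R\sum_v\Big(n_v^2-\sum_{u\text{ child of }v}n_u^2\Big)=\frac{n^2}R .$$

By (2), $\|\tilde q_v-q_v\|_2\le R^{-1/2}h_v^{-2}$. The heights along any path to the root are distinct positive integers. The triangle inequality therefore gives
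$$\|\xi_2\|_2\le\frac1{\sqrt R}\sum_v\frac{n_v}{h_v^2}=\frac1{\sqrt R}\sum_u\ \sum_{v\text{ on the path from }u\text{ to }r}\frac1{h_v^2}\le\frac{2n}{\sqrt R}.$$

Finally, $\hat\theta_u\ne q_r$ requires a decoding error on the downward path to $u$. This has probability at most $R^{-1}\sum_{h\ge1}h^{-4}\le2/R$. Combining the three bounds, for every node and every input,
$$\|\hat\theta_u-\bar\theta\|_2\le\frac{1+2+\sqrt2}{\sqrt R}\le\sqrt\delta .$$
This proves the lemma, and completes the proof of Theorem 1. ∎

## V. Proof of Corollary 2

*Part (a).* By Theorem 1, it suffices to show that
$$\Gamma\le2n+12n\sum_{t=1}^D\frac1{\psi(t)}\qquad\text{and}\qquad n\sum_{t=1}^D\frac1{\Psi(t)}\le2n+6\Gamma.\tag{11}$$

Let $s$ be a power of two with $4\le s<D$. A maximal set with pairwise distances greater than $s$ has at most $n/\psi(s/2)$ nodes. Joining those of its nodes that are within distance $2s+1$ gives a connected graph. Replacing the edges of a spanning tree of that graph by shortest paths shows that
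$$\gamma(s)\le\frac{3sn}{\psi(s/2)}\le12n\sum_{s/4<t\le s/2}\frac1{\psi(t)}.$$
Summing over $s$ and adding $\gamma(1)+\gamma(2)\le2n$ gives the first inequality.

Now let $s\le D/4$ be a power of two, so that $\gamma(s)\ge2s$ by (1). Apply the covering fact to a subgraph attaining $\gamma(s)$. It shows that $V$ is covered by at most $3\gamma(s)/s$ balls of radius $2s$. Thus
$$n\sum_{2s\le t<4s}\frac1{\Psi(t)}\le\frac{2sn}{\Psi(2s)}\le6\gamma(s).$$
These ranges cover $2\le t\le D/2$. Since $\Psi(t)\ge t+1$, the remaining terms of $\sum_t1/\Psi(t)$ add up to at most $2$. This gives the second inequality.

*Part (b).* On the cycle, $\psi(t)=\Psi(t)=\min\{2t+1,n\}$, so both sums in (11) are $\Theta(\log n)$.

On the grid and on a regular RGG, $D\le2m$. A ball of radius $t\le D$ meets every square in some subarray of side $\min\{m,\lfloor t/2\rfloor+1\}$, where each grid node counts as one square. Hence $\psi(t)\ge t^2/4$, and the sums are $O(1)$. This proves the claims for $\mathrm{MSE}_{\max}$.

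For $\mathrm{MSE}_{\rm avg}$, the upper bounds remain valid, and Lemma 3 supplies the lower bound $\Omega(\sigma^2n\log(1/\delta))$. It remains to prove $\mathcal E=\Omega(\sigma^2n\log n)$ on the cycle, and we may assume $n\ge32$.

Let $S$ be an arc of $\lceil n/2\rceil$ nodes, and put $\kappa=\lfloor\log_2(n/16)\rfloor$. At least $n/3-n/8$ nodes are at distance at least $2^\kappa$ from $S$. By (5), at most $64\delta n$ nodes are uninformed. So at least $n/6$ of these distant nodes are informed.

Take $\ell(v)=d(v,S)-\tau$, with $\tau$ uniform on $\{0,\dots,2^\kappa-1\}$. Every distant node has positive level. For each $k<\kappa$, it lies in the core of a $k$-cell with probability $2^{-k-1}$. Each such core has at most two nodes, so the mean of $2^kN_k^+$ over $\tau$ is at least $n/24$. Averaging Lemma 4 over $\tau$ gives $\mathcal E\ge\sigma^2\kappa n/384$.

*Part (c).* On the torus, $D=\Theta(n/w)$ and $\psi(t)=\Psi(t)=\Theta(t\min\{t,w\})$ for $1\le t\le D$. The sums in part (a) are therefore $\Theta(1+w^{-1}\log(n/w^2))=\Theta(1+w^{-1}\log n)$. ∎

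## VI. Discussion

For bounded inputs on a known graph with Gaussian links, we have determined the order of the energy needed to give every node an accurate estimate of the average. At fixed accuracy, this energy is compatible with the diameter scaling of [13].

Several questions remain. We do not know whether optimal energy is compatible with $O(D+\log(1/\delta))$ rounds on every graph. The node-averaged error is settled here for the three families of [13], but a formula for all graphs would have to account for which nodes can be ignored. Finally, we charge each link separately. If one transmission reaches all neighbors at no extra cost, then (4) loses a factor of the maximum degree, and a different graph parameter may govern the answer.
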